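# Accuracy of the Ground Structure Method in Multi-Load and Robust Truss Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programming finds the stiffest truss on a prescribed set of nodes. We determine how much can be lost by prescribing the nodes. Consider a planar or spatial convex polytope with finitely many point supports and obstacles and at most one convex foundation. For normalized sets of loads, the optimal compliance on any mesh of size $h$ exceeds the optimum with free nodes by $O((h\ln(1/h))^{2/3})$. On regular grids the exponent $2/3$ is exact, already for one fixed pair of distributed loads or for the ellipse they span. On unbounded grids without supports, the worst-case error has exact order $h^{2/3}$, and exact order $h$ for body forces of bounded variation. In space, rotating such a grid at random raises the exponents of the expected error to $3/4$ and $6/5$; these rates are exact up to a logarithm. The upper bounds include the single-load case, where we do not prove that they are sharp.

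## 1 Truss Design with free nodes: general setting

Let $d\in\{2,3\}$, let $\Omega\subset\mathbf R^d$ be a convex polytope with nonempty interior, and let $X\subset\Omega$ be a finite set of *nodes*. A displacement $w:X\to\mathbf R^d$ causes in the bar $l=[x,y]$ the *strain*
$$\varepsilon_l(w)=\frac{(w(x)-w(y))\cdot(x-y)}{|x-y|^2}.$$
A *truss* is a collection of bar volumes $t_l\ge0$. Its volume is $\sum_lt_l$, and we put $E_t(w)=\sum_lt_l\varepsilon_l(w)^2$. Our assumptions are these.

**G.1.** $X$ is an *$h$-mesh*: there are continuous functions $\lambda_y\ge0$ on $\Omega$, $y\in X$, such that
$$\sum_y\lambda_y(x)=1,\qquad\sum_y\lambda_y(x)y=x,\qquad\lambda_y(y)=1,\qquad\lambda_y(x)=0\ \text{ if }|x-y|>h.$$
We write $Iw=\sum_y\lambda_yw(y)$. A triangulation with edges at most $h$ gives an $h$-mesh. A square or cubic grid of step $h$, always taken with multilinear interpolation, is a $\sqrt d\,h$-mesh.

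**G.2.** A displacement is *admissible* if $w|_P\in W$ and $w$ vanishes on $\Gamma$. Here $P\subset X$, and $W\subset(\mathbf R^d)^P$ is convex and contains $0$; this covers pins, rollers and unilateral obstacles. The *foundation* $\Gamma\subset\Omega\setminus P$ is either empty or a compact convex set with nonempty interior. The sets $P$ and $\Gamma$ do not change with $h$.

**G.3.** The set of loads $\mathcal F$ consists of $\mathbf R^d$-valued measures on a compact subset of $\Omega$. We denote by $\|\mathcal F\|_0$ the least mass of a measure $\nu$ such that $|f|\le\nu$ for all $f\in\mathcal F$. If the loads have densities of bounded variation, $\|\mathcal F\|_1$ is defined likewise, with $|Df|\le\nu$.

The *ground structure problem* is
$$\mathrm{Opt}(X)=\inf_{\sum t_l\le1}\ \sup_{f\in\mathcal F}\mathrm{compl}(f;t),\qquad\mathrm{compl}(f;t)=\sup_{w\text{ admissible}}\big[2\langle f,Iw\rangle-E_t(w)\big].$$
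Thus a force applied between nodes is passed to them by the lever rule. The main cases are *multi-load* design, where $\mathcal F$ is finite, and *robust* design [3], where $\mathcal F$ is an ellipsoid. Ben-Tal and Nemirovski [2] treat the former with polyhedral obstacles and the latter without obstacles by a single semidefinite program. Our constraints on $t$ are their "simple bounds".

**Free nodes.** The set $X$ belongs to the method of computation. A designer would put the nodes anywhere in $\Omega$. To include limits of ever finer trusses, call a *layout* a compactly supported probability measure $\mu$ on pairs $(x,\tau)$, where $x\in\Omega$ and $|\tau|=1$. For a $C^1$ field $v$ put
$$e(v)=\tfrac12(Dv+Dv^T),\qquad e(v)[\tau]=\tau^Te(v)\tau,\qquad E_\mu(v)=\int e(v)[\tau]^2\,d\mu,$$
$$\mathrm{compl}(f;\mu)=\sup_{v\text{ admissible}}\big[2\langle f,v\rangle-E_\mu(v)\big],\qquad\mathrm{Opt}_*=\inf_\mu\sup_{f\in\mathcal F}\mathrm{compl}(f;\mu).$$
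For loads acting at finitely many points, $\mathrm{Opt}_*$ is the infimum over all finite trusses in $\Omega$ whose nodes include these points and $P$. One inequality follows from Jensen's inequality, after spreading $t_l$ uniformly along bar $l$. The other follows from Theorem 3.1. We study
$$\mathrm{Gap}(X)=\max\{\mathrm{Opt}(X)-\mathrm{Opt}_*,\,0\}.$$

**Earlier work.** The problem with free nodes goes back to Michell [11], and the ground structure method to Dorn, Gomory and Greenberg [8]. For one load, Bouchitté, Gangbo and Seppecher [5] identify the infimum over trusses with a continuum problem. A related density theorem, using meshes adapted to the solution, is proved in [1], and a planar multi-load continuum model is studied in [6]. These results do not bound the error on prescribed nodes. In computations, which have exceeded $10^{10}$ tentative bars [14], this error is estimated by extrapolation [7]. We know of no proved general rate of convergence, even for one load in the plane.

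**Results.** Theorem 3.1 shows that under G.1–G.3, for small $h$,
$$\mathrm{Gap}(X)\le C\,(h\ln(1/h))^{2/3}\big(\mathrm{Opt}_*+\|\mathcal F\|_0^2\big).$$
No regularity of an optimal layout is assumed. Theorem 4.1 shows that the exponent cannot be improved for two loads on a regular grid in a cube. Theorem 5.1 treats unbounded grids without supports and gives the following rates.

**Table 1.** Worst-case gap on unbounded grids of step $h$, when $\mathrm{Opt}_*\le1$

| Grid | $\Vert\mathcal F\Vert_0\le1$ | $\Vert\mathcal F\Vert_1\le1$ |
|---|---|---|
| Fixed, $d=2,3$ | $h^{2/3}$ | $h$ |
| Randomly rotated, $d=3$ (expected gap, up to a logarithm) | $h^{3/4}$ | $h^{6/5}$ |

The matching lower bounds use two loads, and these do not act at a bounded number of points. A single load, or a fixed finite system of point forces, may admit faster convergence.

Some of our tools have well-known ancestors. Smoothing a solution of convex constraints and balancing two errors is Krylov's approach to difference schemes [10]. Averaging over orientations of a grid was used by Mirebeau [13] for discrete convexity constraints. Laminates are a standard device of optimal design [4].

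Section 2 reduces the rounding of a layout to the extension of nodal displacements, and Section 3 builds the extension. Section 4 constructs loads that a grid carries badly. Section 5 brings in the arithmetic of the grid. Section 6 returns to the semidefinite programs.

## 2 From displacements to designs

**Notation.** Given a set of allowed bars, let $\|w\|=\max_l|\varepsilon_l(w)|$, the maximum being taken over these bars. The letters $c,C$ denote positive constants which may change from line to line. In Section 3 they depend on $\Omega,P,\Gamma$; in Sections 4 and 5 they are absolute. We write $D^0f=f$ and $D^1f=Df$.

**Lemma 2.1** *Let $\ell_z$ be a measurable family of linear forms with $|\ell_z(w)|\le\kappa(z)\|w\|$, and let $\nu$ be a measure with $\int\kappa^2d\nu<\infty$. Then there is a truss $t$ on the allowed bars, of volume at most $\int\kappa^2d\nu$, such that $\int\ell_z(w)^2d\nu\le E_t(w)$ for all $w$.*

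**Proof.** By the Hahn–Banach theorem, $\ell_z=\sum_lc_l\varepsilon_l$ with $\sum|c_l|\le\kappa(z)$. Hence $\ell_z^2\le\kappa(z)\sum|c_l|\varepsilon_l^2$. Consider the pairs $(A,V)$ such that the quadratic form $A$ is dominated by $E_t$ for some truss of volume at most $V$. They form a closed convex cone. This cone contains every $(\ell_z^2,\kappa(z)^2)$, and therefore their integral. ■

**Proposition 2.1** *Let $\mu$ be a layout and $s\in\{0,1\}$. Let $T$ be a linear map from nodal displacements to $C^1$ fields which preserves admissibility. Assume that, for some $\kappa(\cdot)\ge1$ and $\eta>0$,*

*(i) $|e(Tw)(x)[\tau]|\le\kappa(\tau)\|w\|$ on the support of $\mu$;*

*(ii) $\langle f,Iw-Tw\rangle=\int\Phi_x(w)\cdot dD^sf(x)$ for $f\in\mathcal F$, where $\Phi_x$ is linear and $|\Phi_x(w)|\le\eta\|w\|$.*

*Then, using only the allowed bars,*
$$\mathrm{Opt}(X)\le\Big(\int\kappa^2d\mu+\eta\Big)\Big(\sup_{f\in\mathcal F}\mathrm{compl}(f;\mu)+d^2\eta\|\mathcal F\|_s^2\Big).$$

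**Proof.** Lemma 2.1 gives a truss $t'$ of volume at most $\int\kappa^2d\mu$ with $E_\mu(Tw)\le E_{t'}(w)$. Apply the lemma also to the at most $d^2$ entries of $\Phi_x$, with the measure defining $\|\mathcal F\|_s$. By Cauchy's inequality, this gives a truss $t''$ of volume at most 1 with
$$|\langle f,Iw-Tw\rangle|\le d\eta\|\mathcal F\|_s\sqrt{E_{t''}(w)},\qquad f\in\mathcal F.$$
Put $t=t'+\eta t''$. For admissible $w$,
$$\begin{aligned}2\langle f,Iw\rangle-E_t(w)&\le\big[2\langle f,Tw\rangle-E_\mu(Tw)\big]+\eta\big[2d\|\mathcal F\|_s\sqrt{E_{t''}(w)}-E_{t''}(w)\big]\\&\le\mathrm{compl}(f;\mu)+d^2\eta\|\mathcal F\|_s^2.\end{aligned}$$
The volume of $t$ is at most $V=\int\kappa^2d\mu+\eta\ge1$. Since $w/V$ is admissible whenever $w$ is, $\mathrm{compl}(f;t/V)\le V\,\mathrm{compl}(f;t)$. ■

## 3 From nodes to the continuum

For a field $u$ put $S_u(x,y)=(u(x)-u(y))\cdot(x-y)$. The starting point is that interpolation spoils the bound on this quantity only to second order in $h$. The proof uses a variance identity familiar from the extension of monotone maps [12].

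**Lemma 3.1** *Let $u=Iw$. If all bars of length at most $|x-y|+2h$ are allowed, then*
$$|S_u(x,y)|\le(|x-y|^2+4h^2)\|w\|.$$

**Proof.** Let $A,A',B,B'$ be independent random nodes, the first two with law $\lambda_\cdot(x)$ and the last two with law $\lambda_\cdot(y)$. Expanding the products gives
$$S_u(x,y)=\mathbf ES_w(A,B)-\tfrac12\mathbf ES_w(A,A')-\tfrac12\mathbf ES_w(B,B').$$
Put $V_x=\mathbf E|A-x|^2$ and $V_y=\mathbf E|B-y|^2$; both are at most $h^2$. The three terms are bounded in absolute value by $\|w\|$ times $|x-y|^2+V_x+V_y$, $V_x$ and $V_y$, respectively. ■

**Two identities.** Let $u$ be continuous. If $Y$ is a bounded random point with mean $x$, expanding the products gives
$$(\mathbf Eu(Y)-u(x))\cdot z=\mathbf E\big[S_u(Y,x)+S_u(x+z,x)-S_u(Y,x+z)\big].\tag{1}$$

Next, let $\bar u(x)$ be the mean of $u$ over the ball $B(x,\delta)$. Let $n$ be uniform on the unit sphere and $n^*=n-2(n\cdot\tau)\tau$. The field $\bar u$ is $C^1$, and the divergence theorem and the symmetry $n\leftrightarrow n^*$ give
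$$e(\bar u)(x)[\tau]=\frac d\delta\,\mathbf E\big[(n\cdot\tau)\,\tau\cdot u(x+\delta n)\big]=\frac d{4\delta^2}\,\mathbf ES_u(x+\delta n,\,x+\delta n^*).\tag{2}$$

**Theorem 3.1** *Assume G.1–G.3. There are $C,h_0>0$, depending only on $\Omega,P,\Gamma$, such that for $h\le h_0$*
$$\mathrm{Opt}(X)\le\mathrm{Opt}_*+C\,(h\ln(1/h))^{2/3}\big(\mathrm{Opt}_*+\|\mathcal F\|_0^2\big).$$
*This remains true when only bars of length at most $h^{2/3}$ are allowed.*

**Proof.** Place the origin so that a ball $B(0,2r)$ lies in $\Omega$, and in $\Gamma$ if $\Gamma\ne\emptyset$. Choose $\theta=2^{-j}$ so that $\delta=r\theta$ is within a factor 2 of $h^{2/3}(\ln(1/h))^{-1/3}$. For small $h$ we have $\theta\le1/2$ and $h\le\delta\le h^{2/3}/4$. Allow the bars of length at most $4\delta$, and let $u=Iw$. By homogeneity, it suffices to prove the estimates below for $\|w\|\le1$.

**Step 1. Smoothing.** Lemma 3.1 applies when $|x-y|\le2\delta$. A longer segment can be cut into pieces of length between $\delta$ and $2\delta$, and $S_u(x,y)/|x-y|$ is additive over the pieces. Thus
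$$|S_u(x,y)|\le5|x-y|^2+4h^2,\qquad x,y\in\Omega.\tag{3}$$
Suppose $B(x,\delta)\subset\Omega$. Use Lemma 3.1 in (2), recalling that $\mathbf E(n\cdot\tau)^2=1/d$, and use (3) in (1) with $|z|=\delta$. We get
$$|e(\bar u)(x)[\tau]|\le1+dh^2/\delta^2,\qquad|\bar u(x)-u(x)|\le C\delta.\tag{4}$$

**Step 2. The boundary.** For $x\in\Omega$, convexity gives $B((1-\theta)x,2\delta)\subset\Omega$. Define
$$T_0w(x)=\frac{\bar u((1-\theta)x)-\theta u(0)}{1-\theta}.$$
This field satisfies the first bound of (4) throughout $\Omega$. If $w$ is admissible, $T_0w$ vanishes on $\Gamma$, because for $x\in\Gamma$ all the nodes involved lie in $\Gamma$.

Fix $x\in\Omega$ and put $G(\vartheta)=[u((1-\vartheta)x)-u(x)]/\vartheta$. For $\theta\le\vartheta\le1/2$, apply (1) at the point $(1-\vartheta)x$, with $Y$ uniform on $\{x,(1-2\vartheta)x\}$ and $|z|=r\vartheta$. By (3), $|G(\vartheta)-G(2\vartheta)|\le C$. Hence $|G(\theta)-G(1)|\le Cj$. Since
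$$(1-\theta)(T_0w-u)(x)=(\bar u-u)((1-\theta)x)+\theta\,(G(\theta)-G(1)),$$
we obtain $|T_0w-u|\le C\delta\ln(1/\delta)$ on $\Omega$.

**Step 3. Supports and obstacles.** For $p\in P$ fix a smooth function $\varphi_p$ equal to 1 at $p$ and to 0 on $\Gamma\cup(P\setminus\{p\})$. Put
$$Tw=T_0w+\sum_{p\in P}\varphi_p\,\big(w(p)-T_0w(p)\big).$$
Then $Tw=w$ on $P$, so $T$ preserves admissibility. The correction is $O(\delta\ln(1/\delta))$ in $C^1$. Proposition 2.1 applies with $s=0$ and
$$\eta=C\delta\ln(1/\delta),\qquad\kappa=1+dh^2/\delta^2+C\delta\ln(1/\delta).$$
Both $\eta$ and $\kappa-1$ are $O((h\ln(1/h))^{2/3})$. Taking the infimum over $\mu$ completes the proof. ■

## 4 Loads that a grid carries badly

In this section and the next, $P=\Gamma=\emptyset$. We work with pairs of loads $F=(f_1,f_2)$ and pairs of fields $w=(w^1,w^2)$, and put $\langle F,w\rangle=\langle f_1,w^1\rangle+\langle f_2,w^2\rangle$. The Cartesian components $w_1,\dots,w_d$ of a pair, and its strains, are vectors in $\mathbf R^2$. The set $\mathcal F$ is *generated* by $F$ if
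$$\{f_1,f_2\}\subset\mathcal F\subset\{F\xi=\xi_1f_1+\xi_2f_2:\ |\xi|\le1\}.$$
This includes both the two-load and the robust case.

Suppose a layout satisfies $\mathrm{compl}(F\xi;\mu)\le|\xi|^2/2$, and a pair $w$ satisfies $|\varepsilon_l(w)|\le1$ for all bars of $X$. Then $\mathrm{Opt}_*\le1/2$, while every truss of volume at most 1 has $\mathrm{compl}(f_1;t)+\mathrm{compl}(f_2;t)\ge2\langle F,Iw\rangle-1$. Hence
$$\mathrm{Opt}(X)\ge\langle F,Iw\rangle-\tfrac12,\qquad\mathrm{Gap}(X)\ge\langle F,Iw\rangle-1.\tag{5}$$

We shall build a layout whose members zigzag, with angle of order $a$ and period $2\delta$, about the second coordinate axis. A grid with no short bars near that direction will lose $ca^2$. Call a segment *exceptional* if it is shorter than $K\delta$ and its direction satisfies $|\tau_i|<a$ for all $i\ne2$.

**Proposition 4.1** *There are constants $c,C,K,R$ with the following property. For all small $a,\delta>0$ there exist a layout $\mu$, a pair of loads $F$ and $C$-Lipschitz pairs of fields $w^\flat,w^\sharp$, all supported in $B(0,R)$, such that*

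*(a) $\mathrm{compl}(F\xi;\mu)\le|\xi|^2/2$, and $F$ has total variation at most $C(1+a^2/\delta)$;*

*(b) $\langle F,w^\flat\rangle=1$, and the strain of $w^\flat$ has norm at most 1 on every segment;*

*(c) $\langle F,w^\sharp\rangle\ge1+ca^2$, and the strain of $w^\sharp$ has norm at most 1 on every segment that is not exceptional.*

*For $\delta=a$ there is also a choice satisfying (a) and (c) in which $F$ has a smooth density with $|F|+|DF|\le C$ pointwise.*

**Proof.** **Step 1. The fields.** Let $\mathcal O=\{x:\sum|x_i|\le1\}$, and let $\Pi$ be the nearest-point projection onto $\mathcal O$. Almost everywhere outside $\mathcal O$, $D\Pi$ is one of finitely many orthogonal projectors $A$, each of which annihilates some vector $(\pm1,\dots,\pm1)$. For unit $\tau$ we have $|\tau_1(A\tau)_1-\tau_2(A\tau)_2|\le1$. Equality would require $A\tau=\tau$ and $\tau\in\{\pm e_1,\pm e_2\}$, which is impossible. So there is $\beta\in(0,1/4]$ such that this expression never exceeds $1-4\beta$.

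Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$, $\chi=1$ on $\mathcal O$ and $|\nabla\chi|\le\beta$. Let $g(y)=\mathrm{dist}(y,2\mathbf Z)$, so that $g'=\pm1$. For $\gamma\in\mathbf R^2$ define the pair $v^\gamma$ by
$$v_1^\gamma=\chi\,\big[\Pi_1\cdot(1,a)+2\beta\delta\,g(x_2/\delta)\,\gamma\big],\qquad v_2^\gamma=\chi\,\Pi_2\cdot(-1,a),$$
and $v_3^\gamma=0$ if $d=3$. We use the three values $\gamma=0$, $\gamma^\flat=(0,1)$ and $\gamma^\sharp=(-a,1)$.

Almost everywhere outside $\mathcal O$,
$$|e(v^\gamma)[\tau]|\le(1-4\beta)+\beta+\beta|\gamma|+C(a+\delta)\le1.$$
Inside $\mathcal O$, write $(\tau_1,\tau_2)=\varrho(\cos\theta,\sin\theta)$ and $p=g'(x_2/\delta)\sin2\theta$. Then
$$e(v^\gamma)[\tau]=\varrho^2\big[(\cos2\theta,a)+\beta p\gamma\big],\tag{6}$$
and the squared norm of the bracket is
$$\begin{array}{ll}1+a^2-p^2,&\gamma=0,\\ 1+a^2+2a\beta p-(1-\beta^2)p^2,&\gamma=\gamma^\flat,\\ 1+a^2+4a\beta p\sin^2\theta-(1-\beta^2-a^2\beta^2)p^2,&\gamma=\gamma^\sharp.\end{array}\tag{7}$$
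For a Lipschitz field, a bound on $e(v)[\tau]$ that holds almost everywhere also bounds the strain of every segment with direction $\tau$, by integration and continuity.

The second line of (7) has maximum $\Lambda^2=1+a^2/(1-\beta^2)$, attained at $p_*=a\beta/(1-\beta^2)$. Thus $w^\flat=v^{\gamma^\flat}/\Lambda$ satisfies the strain bound in (b).

The third line is at most
$$1+a^2+a|p|\sin^2\theta-p^2/2\le1+a^2+|p\sin\theta|\,(a-|\cos\theta|).$$
The last term is nonpositive if $|\tau_1|\ge a$, and it never exceeds $a^2/2$. If $|\tau_3|\ge a$, then $\varrho^4\le1-a^2$. In both cases $|e(v^{\gamma^\sharp})[\tau]|^2\le1+a^2$.

It remains to consider segments of length at least $K\delta$ with $|\tau_1|<a$. There the strain of $v^{\gamma^\sharp}$ is $\varepsilon+b\gamma^\sharp$, where $\varepsilon$ is the strain of $v^0$ and $|b|\le a/K$, because $0\le\chi g\le1$. We have $|\varepsilon|^2\le1+a^2$. The second entry of $\varepsilon$ is $O(a)$, so $|\varepsilon\cdot\gamma^\sharp|\le Ca$. For a large constant $K$, therefore,
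$$|\varepsilon+b\gamma^\sharp|^2\le1+a^2+Ca^2/K\le\Lambda_0^2,\qquad\Lambda_0^2:=1+a^2+\beta^2a^2/2.$$
Thus $w^\sharp=v^{\gamma^\sharp}/\Lambda_0$ satisfies the strain bound in (c). Note that $\Lambda/\Lambda_0\ge1+\beta^2a^2/5$ for small $a$.

**Step 2. The layout and the loads.** Fix a smooth probability density $m$ supported in the interior of $\mathcal O$. Let $\psi$ be 2-periodic with $|\psi|\le1$, and let $\theta_*$ be the small angle with $\sin2\theta_*=p_*$. The layout $\mu$ has four directions in the $(x_1,x_2)$-plane:
$$\tau^{1,\pm}=(\cos\theta_*,\pm\sin\theta_*),\qquad\tau^{2,\pm}=(\pm\sin\theta_*,\cos\theta_*).$$
Direction $\tau^{i,\pm}$ has density $m(x)(1\pm\psi(x_2/\delta))/4$ and carries the pair of axial stresses $q_i$, where
$$q_1=\Lambda^{-1}(\cos2\theta_*,\,a+\beta p_*),\qquad q_2=\Lambda^{-1}(-\cos2\theta_*,\,a+\beta p_*)$$
are unit vectors. Define $F$ by $\langle F,v\rangle=\int q\cdot e(v)[\tau]\,d\mu$. The inequality $2AB-B^2\le A^2$ gives
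$$\mathrm{compl}(F\xi;\mu)\le\tfrac12\big[(q_1\cdot\xi)^2+(q_2\cdot\xi)^2\big].\tag{8}$$

We have $F=-\operatorname{div}\sigma$, where $\sigma_{11}$ and $\sigma_{22}$ are $m$ times bounded constant vectors and
$$\sigma_{12}=\sigma_{21}=m(x)\,\psi(x_2/\delta)\,\frac{p_*(a+\beta p_*)}{2\Lambda}\,(0,1).\tag{9}$$
All other entries vanish. The fraction in (9) is $O(a^2)$, which gives the stated bounds on $F$ for $\psi=g'$ and for any fixed smooth $\psi$.

On $\mathcal O$ the strains of $v^{\gamma^\sharp}$ and $v^{\gamma^\flat}$ differ only in the shear entry, by a multiple of $(1,0)$. By (9), *the loads do the same work on these two fields*. If $\psi=g'$, then (6) gives $e(v^{\gamma^\flat})[\tau]=\Lambda q$ almost everywhere with respect to $\mu$, so this work is $\Lambda$. Hence
$$\langle F,w^\flat\rangle=1,\qquad\langle F,w^\sharp\rangle=\Lambda/\Lambda_0.$$
For general $\psi$ the work changes by at most $Ca^2\int_0^2|\psi-g'|$. A fixed smooth $\psi$ close enough to $g'$ therefore also gives (c).

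**Step 3. Doubling.** We first note how to glue fields. Suppose pairs of fields are supported in balls whose concentric doubles are disjoint. A segment that meets one of the balls intersects its double either in the whole segment or in a piece at least as long as the radius. In the second case the piece is not exceptional for that field, since $\delta$ is small. The elongation of the segment under the sum of the fields is the sum of the elongations of these disjoint pieces. So the sum has strain of norm at most 1 on every segment that is exceptional for none of the summands.

Now take a second, distant copy of the construction, and rotate all its $\mathbf R^2$-valued quantities by a right angle $J$. Average the two layouts, average the two pairs of loads, and add the fields. Properties (b) and (c) persist. Since $(q\cdot\xi)^2+(Jq\cdot\xi)^2=|\xi|^2$ for unit $q$, (8) gives (a). ■

The construction can be translated, rotated and scaled. On scaling lengths by $r$, we multiply displacements by $r$ and forces by $1/r$. Strains, work and compliance are unchanged.

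**A grid without exceptional bars.** Rotate the construction so that its second axis becomes a unit vector $n$ with first coordinate $n_1=2a$. The direction of an exceptional segment is at distance less than $2a$ from $n$ or $-n$. Its first coordinate therefore has absolute value strictly between $0$ and $4a$. A vector of $h\mathbf Z^d$ with such a direction is longer than $h/(4a)$. At scale $r$, the grid thus has no exceptional bars if
$$4Kra\delta\le h.\tag{10}$$

**Theorem 4.1** *Let $\Omega=[0,1]^d$, $P=\Gamma=\emptyset$ and $X_h=\Omega\cap h\mathbf Z^d$, where $1/h$ is an integer.*

*(i) For every small $h$ there is a pair of loads acting at nodes of $X_h$ such that every set it generates satisfies $\|\mathcal F\|_0\le1$, $\mathrm{Opt}_*\le1$ and*
$$\mathrm{Gap}(X_h)\ge c\,h^{2/3}.$$

*(ii) There is a pair of loads, independent of $h$, such that every set it generates satisfies $\|\mathcal F\|_0\le1$, $\mathrm{Opt}_*\le1$ and, for all small $h$,*
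$$\mathrm{Gap}(X_h)\ge c\,h^{2/3}(\ln(1/h))^{-4}.$$

**Proof.** Compliance is now quadratic in the load, so it suffices to obtain $\|\mathcal F\|_0\le C$.

(i) Put the construction in the interior of $\Omega$ at a fixed scale $r$, with $\delta=a^2$ and equality in (10). Then $F$ has bounded total variation and $a^2\ge ch^{2/3}$. Since $|Iw^\sharp-w^\sharp|\le Ch$, (5) gives $\mathrm{Opt}(X_h)\ge\frac12+ch^{2/3}$.

Replace each $f$ by the nodal load $f^h$ defined by $\langle f^h,v\rangle=\langle f,Iv\rangle$. This leaves $\mathrm{Opt}(X_h)$ unchanged and does not increase $\|\mathcal F\|_0$. To bound the new $\mathrm{Opt}_*$, apply (1) to a $C^1$ field $v$, with $Y$ of law $\lambda_\cdot(x)$ and $z=he_i$. This expresses $Iv(x)-v(x)$ through the strains of finitely many segments near $x$, with coefficients of total size $O(h)$. Cauchy's inequality and integration in $x$ give a layout $\mu'$ with
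$$|\langle f^h-f,v\rangle|\le Ch\sqrt{E_{\mu'}(v)},\qquad f\in\mathcal F.$$
As in the proof of Proposition 2.1, the layout $(\mu+h\mu')/(1+h)$ has compliance at most $\frac12+Ch$ under every $f^h$.

(ii) Fix a large $j_0$. For $j\ge j_0$ take a copy of the construction at scale $r_j=j^{-2}$, with
$$\delta_j=a_j^2,\qquad4Kr_ja_j^3=2^{-j},$$
oriented as above. Since $\sum_{j\ge j_0}r_j$ is small, the doubles of the supporting balls can be placed disjointly in $\Omega$. Let $\omega_j$ be proportional to $j^{-4}$, with sum 1, and put
$$F=\sum\omega_jF_j,\qquad\mu=\sum\omega_j\mu_j.$$
The total variation of $F$ is at most $C\sum\omega_j/r_j<\infty$, and $\mathrm{compl}(F\xi;\mu)\le|\xi|^2/2$.

For $2^{-j}\le h<2^{1-j}$ use the field $w=w_j^\sharp+\sum_{i\ne j}w_i^\flat$. It is $C$-Lipschitz. By (10) and the gluing argument, its strain has norm at most 1 on all bars of $X_h$. Then (5) gives
$$\mathrm{Gap}(X_h)\ge c\,\omega_ja_j^2-Ch\ge c\,h^{2/3}(\ln(1/h))^{-4}.\qquad■$$

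## 5 Smooth loads and rotated grids

Now let $\Omega=\mathbf R^d$, still without supports. On an unbounded grid, a truss is required to have finitely many bars. For $s\in\{0,1\}$, let $\mathcal K_s$ be the class of load sets with $\mathrm{Opt}_*\le1$ and $\|\mathcal F\|_s\le1$.

**Theorem 5.1** *For $s\in\{0,1\}$ and small $h$,*
$$c\,h^{\frac{2(1+s)}{3+s}}\le\sup_{\mathcal F\in\mathcal K_s}\mathrm{Gap}(h\mathbf Z^d)\le C\,h^{\frac{2(1+s)}{3+s}}.\tag{11}$$
*If $d=3$ and $U$ is a uniformly distributed rotation, then*
$$c\,h^{\frac{3(1+s)}{4+s}}\le\sup_{\mathcal F\in\mathcal K_s}\mathbf E\,\mathrm{Gap}(hU\mathbf Z^d)\le C\,h^{\frac{3(1+s)}{4+s}}\ln(1/h).\tag{12}$$
*For $d=2$ the upper bound in (12) holds without the logarithm. The lower bounds hold already for sets generated by a pair of loads.*

We need two lemmas. Let $\nu_v$ be the uniform distribution on the segment $[-v/2,v/2]$.

**Lemma 5.1** *There are $c_0\in(0,1]$ and a smooth radial probability density $\rho$ with finite second moment such that, for $|v|\le c_0$, $\rho=\rho_v*\nu_v$ with $\rho_v$ a probability density.*

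**Proof.** Let $\phi$ be a radial Schwartz probability density with compactly supported Fourier transform. Let $k(x)$ be the probability density proportional to $(1+|x|)^{-d-3}$, and put $\rho=\phi*k$. For small $v$ define the real function $\phi_v$ by $\hat\phi_v=\hat\phi/\hat\nu_v$. Then $\phi_v\to\phi$ in the Schwartz space as $v\to0$. Since
$$(1+|y|)^{-d-3}\le k(x-y)/k(x)\le(1+|y|)^{d+3},$$
we have $\rho\ge ck$ and $|(\phi_v-\phi)*k|\le o(1)\,k$. Hence $\rho_v=\phi_v*k$ is nonnegative for small $v$. It has integral 1 and satisfies $\rho_v*\nu_v=\rho$. ■

The next lemma uses Khinchine's flatness theorem (see [9]). It provides a constant $\omega\ge1$ such that, for every convex body $Z\subset\mathbf R^d$ without integer points, some nonzero $z\in\mathbf Z^d$ satisfies $\max_{x\in Z}z\cdot x-\min_{x\in Z}z\cdot x\le\omega$. We write $v_\perp=v-(v\cdot\tau)\tau$.

**Lemma 5.2** *For $L\ge4\omega$ there is a function $\alpha$ on the unit sphere, with $L^{-2}\le\alpha\le4\omega/L$, such that every $L\tau$ is a convex combination of integer vectors $v$ satisfying*
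$$|v|\le2L,\qquad v\cdot\tau>0,\qquad|v_\perp|\le\alpha(\tau)\,v\cdot\tau.$$
*The mean of $\alpha^2$ over the sphere is at most $CL^{-3}$ for $d=2$, and at most $CL^{-3}\ln L$ for $d=3$.*

**Proof.** Put
$$b(\tau)=\min\big(\{L\}\cup\{|z|:\ 0\ne z\in\mathbf Z^d,\ |z\cdot\tau|\le2\omega/L\}\big),\qquad\alpha=\frac{4\omega}{Lb}.$$
The cylinder $Z=\{x:|x\cdot\tau|\le L/4,\ |x_\perp|\le\alpha L/4\}$ has width $\frac L2(|z\cdot\tau|+\alpha|z_\perp|)$ with respect to $z$. If this were at most $\omega$ for a nonzero integer $z$, then $|z\cdot\tau|\le2\omega/L$ and $|z|\le b/2$, contradicting the definition of $b$. So every translate of $Z$ contains an integer point.

Every closed half-space containing $L\tau$ contains a translate of $Z$ lying in $L\tau+2Z$. By separation, $L\tau$ is in the convex hull of the integer points of $L\tau+2Z$. These points satisfy the three inequalities.

For uniform $\tau$, the event $|z\cdot\tau|\le2\omega/L$ has probability at most $C/(L|z|)$. Hence
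$$\mathbf E\,b^{-2}\le L^{-2}+\frac CL\sum_{0<|z|\le L}|z|^{-3},$$
which gives the last assertion. ■

**Proof of Theorem 5.1.** *Upper bounds.* Fix a layout $\mu$ whose worst-case compliance is at most $\mathrm{Opt}_*+h^2$. Work in the coordinates of the grid. Put $\delta=2Lh/c_0$, and rescale $\rho$ by $\delta$. Cut it off smoothly and radially at a large radius $R'$, and normalize; call the result $\tilde\rho$. Its second moment is at most $C\delta^2$.

Let $X$ consist of the nodes in a grid cube containing the $3R'$-neighbourhood of the supports of $\mu$ and of the loads. Allow all bars of $X$. Put $u=Iw$, and let $Tw=\tilde\rho*u$ near these supports, with a smooth cutoff elsewhere.

**Step 1. Strains.** We have $|e(u)|\le C\|w\|$ almost everywhere. Indeed, if all bars of a cell have zero strain, then $w$ is an infinitesimal rigid motion on its vertices, and interpolation reproduces such motions. So $e(u)$ is a linear function of the bar strains of the cell, and by scaling its bound does not depend on $h$.

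If $v$ is a nonzero grid vector, the interpolation weights at $x+v/2$ and $x-v/2$ are translates of each other. Therefore
$$|(\nu_v*e(u))(x)[v]|=|(u(x+v/2)-u(x-v/2))\cdot v|\le|v|^2\|w\|.$$
There are finitely many such $v$ with $|v|\le2Lh$. For each of them, Lemma 5.1 shows that $\tilde\rho$ is within $o(1)$ in $L^1$, as $R'\to\infty$, of the convolution of $\nu_v$ with a nonnegative function of mass at most 1 supported in $B(0,R')$. So for large $R'$, at points of the support of $\mu$, the matrix $e=e(Tw)(x)$ satisfies
$$|e|\le C\|w\|,\qquad|e[v]|\le(1+L^{-4})|v|^2\|w\|\quad(v\in\mathbf Z^d,\ |v|\le2L).$$

Divide each vector of Lemma 5.2 by $v\cdot\tau$, and multiply its weight by $v\cdot\tau/L$. This gives a random vector $\tau+n$ with $n\perp\tau$, $\mathbf En=0$ and $|n|\le\alpha(\tau)$. From $e[\tau]=\mathbf Ee[\tau+n]-\mathbf Ee[n]$ we obtain
$$|e[\tau]|\le(1+C\alpha(\tau)^2)\|w\|.$$

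**Step 2. Work of the loads.** For $s=0$, use (1) and $|S_u(x,y)|\le C\|w\||x-y|^2$ to get $|u-Tw|\le C\delta\|w\|$.

For $s=1$, note that the uniform distribution on a sphere of radius $r$, minus the unit mass at its centre, is the Laplacian of the nonnegative Green function of the ball. That function has integral $r^2/(2d)$. Averaging over radii gives a compactly supported $G\ge0$ with $\int G\le C\delta^2$ and $Tw-u=G*\Delta u$. Since $\Delta u=\operatorname{div}(2e(u)-\operatorname{tr}e(u)\,\mathrm{Id})$, integration by parts gives
$$\langle f,u-Tw\rangle=\int\Phi\cdot dDf,\qquad\Phi=G*\big(2e(u)-\operatorname{tr}e(u)\,\mathrm{Id}\big).$$
Here $\Phi$ is continuous and $|\Phi|\le C\delta^2\|w\|$.

**Step 3. Choice of $L$.** Proposition 2.1 now yields, for every rotation $U$ and for $Lh\le1$,
$$\mathrm{Gap}(hU\mathbf Z^d)\le C\Big(\int\alpha(U^T\tau)^2d\mu+(Lh)^{1+s}\Big).$$
For (11), use $\alpha\le C/L$ and take $L=h^{-(1+s)/(3+s)}$. For (12), average over $U$, on which $\mu$ does not depend, and take $L=h^{-(1+s)/(4+s)}$.

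*Lower bounds.* Use Proposition 4.1 with $\delta^{1+s}=a^2$, taking the smooth loads when $s=1$. Then $\|\mathcal F\|_s\le C$.

For (11), orient the construction as in Section 4 and take equality in (10), with $r=1$. Then $a^2$ has order $h^{2(1+s)/(3+s)}$.

For (12), keep the construction fixed. The expected number of vectors of $hU\mathbf Z^3$ that give exceptional segments is at most $C(K\delta/h)^3a^2$. Choose $a$ so that this bound equals $1/2$. Then $a^2$ has order $h^{3(1+s)/(4+s)}$, and with probability at least $1/2$ there are no exceptional bars.

It remains to bound $\langle F,Iw^\sharp-w^\sharp\rangle$. For $s=0$ this is $O(h)$. For $s=1$, the field $w^\sharp$ is affine near the support of $F$, apart from kinks on hyperplanes spaced $\delta$ apart. The interpolation error is thus $O(h)$ on a set of volume $O(h/\delta)$ and zero on the rest of the support, so it contributes $O(h^2/\delta)$. In all four cases the contribution is $o(a^2)$. By (5), the gap is at least $ca^2$ whenever there are no exceptional bars. Multiplying the loads by a constant puts $\mathcal F$ in $\mathcal K_s$. ■

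## 6 Computational issues

**Which bars to offer?** A grid of step $h$ in a cube has $M\asymp h^{-d}$ degrees of freedom. The complexity estimates in [2] assume that all $N\asymp M^2$ pairs of nodes are tentative bars. Theorem 3.1 needs only those of length at most $h^{2/3}$, so that $N=O(M^{4/3})$. By Theorem 4.1, the remaining bars do not improve the worst-case exponent.

For $k$ loads, or a $k$-dimensional ellipsoid, the dual program $(D)$ of [2] has row dimension about $(k+1)N$. Dropping the long bars therefore lowers the standard bound on interior point iterations per accuracy digit from $O(\sqrt k\,M)$ to $O(\sqrt k\,M^{2/3})$.

**Shorter bars do not suffice.** Suppose that only bars of length at most $\ell$ are allowed, where $\ell\ge h$, and that there are no supports. Put $a=h/(4\ell)$ and take a unit vector $n$ with $n_1=2a$. As in Section 4, every allowed direction is at distance at least $2a$ from $\pm n$, so $|\tau\cdot n|\le1-2a^2$.

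Let $m$ be a smooth probability density supported inside the cube, and let $f=-n\,\partial_nm$. The layout with density $m$ and direction $n$ gives $\mathrm{Opt}_*\le1$. The field $(n\cdot x)n$ has work 1, and its strain on every allowed bar is at most $1-2a^2$. Testing with its multiples gives
$$\mathrm{Gap}\ge(1-2a^2)^{-2}-1\ge\frac{h^2}{4\ell^2}.$$
So the cutoff $h^{2/3}$ in Theorem 3.1 cannot be replaced by a higher power of $h$, even for a single smooth load.

**What remains open.** We have not determined the exact exponent for a single load when all bars are allowed, nor the exact exponents for randomly rotated planar grids. We also do not know whether the logarithms in Theorem 3.1 and in (12) are necessary.
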